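# Fitting Preference Models with Near-Optimal Sensitivity on Every Connected Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Value alignment relies on preference models fitted to observed preference probabilities. Xu and Kankanhalli showed that the predictions of these models can be very sensitive to the observations when preferences are strong. We ask how much sensitivity is unavoidable when the fitting method can be chosen freely. We consider $N$ options with one free score each, any connected graph of observed pairs, and simultaneous changes to all observed probabilities.

For the Bradley-Terry and Thurstone models and any $\varepsilon\in(0,1/4]$, we construct a rule that recovers the model exactly whenever the observed probabilities follow it and lie in $[\varepsilon,1-\varepsilon]$. Its fitted probabilities on observed pairs are $O(\log^3(N/\varepsilon))$-Lipschitz in the maximum norm on all data, however strong or inconsistent. At model data inside this range, its sensitivity on every unseen pair is within the same factor of the least possible for an exact rule. Bradley-Terry maximum likelihood can have Lipschitz constant at least $N^2/20$ where ours is $O(\log^3N)$, and every exact rule needs $\Omega(\log N)$ on some graphs. The construction extends to symmetric link functions with a unimodal derivative, and to Plackett-Luce rankings of $K$ options at the cost of a factor $K^2$.

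## 1 Introduction

Methods for value alignment, including reinforcement learning from human feedback (Christiano et al., 2017) and direct preference optimization (Rafailov et al., 2023), summarize human judgments by a preference model. Each option receives a score, and score differences determine preference probabilities. The observed probabilities vary with the annotators and the sample, and they seldom obey the model exactly. A trustworthy fit should move little when they move little.

Xu and Kankanhalli (2025) showed that it may move a great deal. If the pairs $(i,k)$ and $(k,j)$ are observed, the Bradley-Terry prediction for $(i,j)$ has unbounded derivatives as the observed probabilities approach 0 and 1. In that setting the data determine the model. Once the observed pairs form cycles, the data overdetermine it, and the fitting method must resolve inconsistencies. This is a second source of sensitivity, and it affects observed pairs too. We will see that changing each probability by at most $1/N^2$ can change a maximum likelihood prediction by a constant.

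Our question is the following: *among all ways of fitting a preference model, how small can the sensitivity be made?* Section 2.1 gives the definitions. Section 2.2 identifies the sensitivity that no exact method avoids and constructs a method that nearly attains it. Section 2.3 compares that method with Bradley-Terry maximum likelihood, and Section 2.4 treats Plackett-Luce rankings.

We make three contributions, for models with one free score per option on a connected comparison graph.

1. For the Bradley-Terry and Thurstone models, we construct a fit that is exact on model data with observed probabilities in $[\varepsilon,1-\varepsilon]$. On observed pairs it amplifies any change to any dataset by at most $O(\log^3(N/\varepsilon))$ (Theorem 1, which also covers other links).
2. We show that the unavoidable sensitivity of an unseen pair is given by a shortest-path distance, and that our fit attains it up to the same factor for all pairs at once (Proposition 1).
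3. We prove that a factor $\Omega(\log N)$ is necessary on some graphs, while maximum likelihood can lose a factor of order $N^2$ (Theorem 2 and Proposition 2).

## 2 Analysis of Fitting Rules

### 2.1 Definitions

There are $N\ge2$ options. The observed pairs are the edges $E$ of a connected graph $G$, and each edge gives two opposite arcs. For an arc $e=(i\to j)$ and scores $s\in\mathbb R^N$, write $\nabla_es=s_j-s_i$. A *dataset* $q$ assigns to each arc the observed probability $q_e\in[0,1]$ that its head is preferred to its tail. Opposite arcs sum to 1. Throughout, $\|\cdot\|$ is the maximum norm.

**Assumption 1.** (Pairwise model.) Option $i$ is preferred to $j$ with probability $p_{ij}(s)=g(s_i-s_j)$. The link $g:\mathbb R\to(0,1)$ is an increasing, continuously differentiable bijection with $g(x)+g(-x)=1$.

**Assumption 2.** (Unimodality.) The derivative $g'$ is nonincreasing on $[0,\infty)$.

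Assumption 1 describes the class studied by Xu and Kankanhalli, and Assumption 2 is our addition. Together they imply $g'>0$. We rescale the scores so that $g'(0)=1$, which makes $g$ 1-Lipschitz. Let $\psi=g^{-1}$, and let $p(s)$ be the dataset $(g(\nabla_es))_e$. Fix $\varepsilon\in(0,1/4]$.

**Definition 1.** (Fitting rule.) A fitting rule $\Phi$ maps datasets to score vectors. It is *$\varepsilon$-exact* if $p(\Phi(q))=q$ whenever $q=p(s)$ for some $s$ and all entries of $q$ lie in $[\varepsilon,1-\varepsilon]$.

**Definition 2.** ($M$-robustness.) A rule is *$M$-robust* if, for all datasets $q$ and $q'$,
$$\|p(\Phi(q))-p(\Phi(q'))\|\le M\|q-q'\|.$$

**Definition 3.** (Sensitivity.) For any pair $i,j$, observed or not,
$$\mathrm{Sens}_{ij}(\Phi,q)=\limsup_{q'\to q}\frac{|p_{ij}(\Phi(q'))-p_{ij}(\Phi(q))|}{\|q'-q\|}.$$

**Definition 4.** (Intrinsic sensitivity.) Let $d_s$ be the shortest-path distance in $G$ when edge $e$ has length $1/g'(\nabla_es)$. The intrinsic sensitivity of a pair is $I_{ij}(s)=g'(s_i-s_j)\,d_s(i,j)$.

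On the path $i,k,j$, the quantity $I_{ij}$ is the sum of the two partial derivatives studied by Xu and Kankanhalli. For an observed pair it is at most 1.

### 2.2 Analysis for a General Pairwise Model

We first reduce the question for all pairs to robustness on the observed pairs.

**Proposition 1.**

(a) If $\Phi$ is $\varepsilon$-exact and all entries of $p(s)$ lie in $(\varepsilon,1-\varepsilon)$, then $\mathrm{Sens}_{ij}(\Phi,p(s))\ge I_{ij}(s)$.

(b) If $\Phi$ is $M$-robust, then $\mathrm{Sens}_{ij}(\Phi,q)\le M\,I_{ij}(\Phi(q))$ for every dataset $q$.

*Proof.* (a) Put $s^t=s+t\,d_s(j,\cdot)$ for $t>0$. The function $d_s(j,\cdot)$ changes by at most $1/g'(\nabla_es)$ along $e$, so $\|p(s^t)-p(s)\|\le t+o(t)$. For small $t$, exactness and connectivity force $\Phi(p(s^t))=s^t$ up to an additive constant. The prediction for $(i,j)$ therefore changes by $tI_{ij}(s)+o(t)$.

(b) Let $\hat s=\Phi(q)$ and fix a $d_{\hat s}$-shortest path from $j$ to $i$. The difference $\hat s_i-\hat s_j$ is the sum of $\psi(p_e(\hat s))$ along this path. Each $p_e$ changes by at most $M\|q'-q\|$, and $\psi'(p_e(\hat s))=1/g'(\nabla_e\hat s)$. The chain rule gives the claim. ∎

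It remains to build an exact rule with small $M$. Requiring the fit to stay near the data gives constraints of the form $\nabla_es\le L(e)$. Shortest-path distances from a root satisfy these constraints, but they are unstable. Two adjacent options may be reached by long disjoint paths, whose lengths respond very differently to a change in the data.

We instead reach each option through a sequence of random intermediate stops. Early legs of the route are made cheaper, which keeps the later legs short. Early stops are chosen at high temperature, so that adjacent options nearly always share them.

**The construction.** Set
$$\beta=g'(\psi(3/4)),\qquad \omega=g'(\psi(\varepsilon/2)),\qquad A=\frac N{\varepsilon\omega},\qquad H=\lceil2\log_2A\rceil+11.$$
Then $2^H\ge2^{11}NA$ and $\log N\le H$. The rule begins by clipping every entry of the dataset to $[\varepsilon,1-\varepsilon]$. Until Theorem 1, $q$ denotes a clipped dataset.

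*Step 1: the tolerance.* Let $f$ equal $\psi$ on $[\varepsilon,1-\varepsilon/2]$, continued linearly with slope $A$ to the right. Since $\psi'\le1/\omega$ on this interval, $f$ is increasing and $A$-Lipschitz. For $y\in[\varepsilon,1-\varepsilon]$ and $u\ge0$, define
$$h(y,u)=\min\{y+256u,\ \max(y,\tfrac12)+u\},\qquad F(y,u)=f(h(y,u)).$$
We have $y+u\le h(y,u)\le y+256u$ and $F(y,0)=\psi(y)$. The function $F$ is increasing and $256A$-Lipschitz in $u$, and
$$F(y',u+|y-y'|)\ge F(y,u).\tag{1}$$
Let $\tau=\tau(q)$ be the least $u\ge0$ for which the arc lengths $F(q_e,u)$ admit no negative cycle.

**Lemma 1.**

(a) $\tau(q)\le1/512$ and $|\tau(q)-\tau(q')|\le\|q-q'\|$.

(b) $\tau(q)=0$ if and only if $q=p(s)$ for some $s$.

(c) If $q$ is the clipping of a dataset $q^\circ$, then $\tau(q)\le\|q^\circ-p(s)\|+2\varepsilon$ for every $s$.

*Proof.* (a) At $u=1/512$ we have $h\ge1/2$, so all lengths are nonnegative. The Lipschitz bound follows from (1).

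(b) The lengths $\psi(q_e)$ change sign when an arc is reversed. Hence no cycle is negative exactly when every cycle sums to zero, that is, when $\psi(q_e)=\nabla_es$ for some $s$.

(c) Let $u=\|q^\circ-p(s)\|+2\varepsilon$, so that $h(q_e,u)\ge p_e(s)+\varepsilon$. An arc with $p_e(s)\le1-\varepsilon/2$ has length at least $\nabla_es$, so cycles of such arcs are nonnegative. Any other arc has length at least $A\varepsilon=N/\omega$. Every arc has length at least $\psi(\varepsilon)\ge-1/(2\omega)$. A simple cycle containing an arc of the second kind is therefore nonnegative too. ∎

If $\tau=0$, the rule returns the scores from Lemma 1(b). Assume from now on that $\tau>0$.

*Step 2: increasing arc lengths.* Let $\xi_1,\dots,\xi_H$ be independent standard exponential variables, and let $U_m=\exp((\xi_1+\dots+\xi_m)/H)$, with $U_0=1$. For $0\le m\le H$, define the deterministic quantities
$$\ell_m(y,t)=\mathbb E\,F(y,tU_m),\qquad L_m(e)=\ell_m(q_e,\tau).$$
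Then $L_0\le L_1\le\dots\le L_H$, and none of these has a negative cycle. Let $D_m(i,j)$ be the shortest-path distance from $i$ to $j$ under $L_m$. It obeys the triangle inequality, is nondecreasing in $m$, and has $D_m(i,i)=0$.

*Step 3: nested soft minima.* Put $T_m=2^{H-m}\tau$ for $1\le m\le H$. Let $V_H=D_H$, and for $m=H-1,\dots,1$ let
$$V_m(i,j)=-T_m\log\Big(\frac1N\sum_k\exp\Big(-\frac{D_m(i,k)+V_{m+1}(k,j)}{T_m}\Big)\Big).\tag{2}$$
The rule returns
$$\hat s_j=\frac1N\sum_aV_1(a,j).$$

The rule is deterministic. It needs a one-dimensional search for $\tau$ with a negative-cycle test, $O(H|E|)$ one-dimensional integrals, and $O(HN^3)$ further operations.

The weights in (2) form a probability distribution over $k$:
$$\mu_m(k\mid i,j)=\frac1N\exp\Big(\frac{V_m(i,j)-D_m(i,k)-V_{m+1}(k,j)}{T_m}\Big).\tag{3}$$
The next lemma compares these distributions for adjacent targets.

**Lemma 2.** We have $V_m(i,j)\le D_m(i,j)+2T_m\log N$. Next, fix an arc $e=(j\to j')$ and put
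$$X_m(i)=V_m(i,j)+L_H(e)-V_m(i,j').$$
Then $X_m\ge0$, and for $m<H$,
$$\mu_m(k\mid i,j')=\mu_m(k\mid i,j)\exp\Big(\frac{X_{m+1}(k)-X_m(i)}{T_m}\Big),\tag{4}$$
$$\sum_k\mu_m(k\mid i,j)\,X_{m+1}(k)\le X_m(i).\tag{5}$$

*Proof.* Keeping only $k=j$ in (2) gives $V_m(i,j)\le D_m(i,j)+V_{m+1}(j,j)+T_m\log N$. The first claim follows by downward induction, since $2T_{m+1}=T_m$.

Identity (4) is immediate from (3). Summing it over $k$ gives
$$\exp(X_m(i)/T_m)=\sum_k\mu_m(k\mid i,j)\exp(X_{m+1}(k)/T_m).$$
The triangle inequality gives $X_H\ge0$, so all $X_m$ are nonnegative by induction. Jensen's inequality gives (5). ∎

Define the *slack* of an arc as $x_e=L_H(e)-\nabla_e\hat s$. It is the average of $X_1(a)$ over $a$, so it is nonnegative. The slack can be large, but on the less probable arc of each edge this happens only where $g$ is flat.

**Lemma 3.** Let $C_0=2^{15}$. Then $\|p(\hat s)-q\|\le C_0\tau$, and every arc with $q_e\le1/2$ satisfies
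$$g'(\nabla_e\hat s)\,x_e\le2C_0\tau/\beta.$$

*Proof.* Since $\mathbb E\,U_H^{H/2}=2^H$, we have
$$\mathbb E[U_H\mathbf 1\{U_H>64\}]\le64^{1-H/2}\,2^H=64\cdot4^{-H}.$$
Consequently
$$L_H(e)\le F(q_e,64\tau)+2^{14}A\,4^{-H}\tau\le F(q_e,64\tau)+\tau.$$
Let $v=h(q_e,64\tau)\le q_e+2^{14}\tau$. If $v\le1-\varepsilon/2$, then $g(L_H(e))\le v+\tau$. Otherwise $\varepsilon/2<v-q_e\le2^{14}\tau$, and hence $1\le v+\varepsilon/2\le q_e+C_0\tau$. In both cases
$$p_e(\hat s)\le g(L_H(e))\le q_e+C_0\tau.$$
Applying this also to the opposite arc proves the first claim. It also shows that $g(L_H(e))-p_e(\hat s)\le2C_0\tau$.

If $q_e\le1/2$, then $v\le1/2+64\tau\le5/8$, so $L_H(e)\le\psi(3/4)$. Put $z=\nabla_e\hat s$. Each $y\in[z,L_H(e)]$ satisfies either $|y|\le|z|$ or $0<y\le\psi(3/4)$. In either case Assumption 2 gives $g'(y)\ge\beta g'(z)$. Integrating over $y$ proves the second claim. ∎

Now move $q$ along a segment of clipped datasets at unit speed, and suppose that $\tau>0$ on the segment. Then $\tau$, $L_m$, $D_m$ and $V_m$ are Lipschitz along it, so they are all differentiable at almost every point. The next two lemmas concern such a point. A dot denotes the derivative, and $|\dot\tau|\le1$ by Lemma 1.

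**Lemma 4.** For $1\le m\le H$ and all $i,k$,
$$|\dot D_m(i,k)|\le\frac{2H}\tau\big(D_m(i,k)-D_{m-1}(i,k)\big)\qquad\text{and}\qquad|\dot D_m(i,k)|\le2^H.$$

*Proof.* Conditioning on $\xi_m$ gives $\ell_m(y,t)=Ht^H\int_t^\infty\ell_{m-1}(y,u)\,u^{-H-1}du$. Therefore
$$\partial_t\ell_m=\frac Ht(\ell_m-\ell_{m-1}).$$
We also have $\partial_t\ell_m\le256A\,\mathbb EU_m\le2^{10}A$, because $\mathbb EU_m\le(1-1/H)^{-H}\le4$.

Since $U_m\ge1$, the function $\ell_m$ inherits property (1). After a move of small length $\delta$, the new value of $L_m(e)$ thus lies between $\ell_m(q_e,\tau-2\delta)$ and $\ell_m(q_e,\tau+2\delta)$. Hence
$$|\dot L_m(e)|\le\frac{2H}\tau\big(L_m(e)-L_{m-1}(e)\big)\le2^{11}A.$$

Take a simple $L_m$-shortest path from $i$ to $k$. Its length bounds $D_m(i,k)$ from above along the segment, with equality at the current point, so the two have the same derivative. Sum the last display along the path. The first claim follows because the $L_{m-1}$-length of the path is at least $D_{m-1}(i,k)$. The second follows from $2^{11}NA\le2^H$. ∎

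The following lemma is the main step. It bounds the motion of an arc by its own slack, whatever the lengths of the paths that reach it.

**Lemma 5.** Every arc $e$ satisfies $|\nabla_e\dot{\hat s}|\le50H^3(x_e/\tau+1)$.

*Proof.* Let $e=(j\to j')$. Fix a root $a$ and put $X=X_1(a)$. By averaging over $a$, it suffices to prove
$$|\dot V_1(a,j')-\dot V_1(a,j)|\le50H^3(X/\tau+1).\tag{6}$$

*The derivative is an average over routes.* A random route to $j$ starts at $i_1=a$, draws $i_{m+1}$ from $\mu_m(\cdot\mid i_m,j)$ for $m<H$, and ends at $i_{H+1}=j$. Put
$$Z_m=T_m\log\big(N\mu_m(i_{m+1}\mid i_m,j)\big)\quad(m<H),\qquad Z_H=0.$$
By (3), the following sum telescopes on every route:
$$\sum_{l=m}^H\big[D_l(i_l,i_{l+1})+Z_l\big]=V_m(i_m,j).\tag{7}$$
Differentiating (2), with $\dot T_m=T_m\dot\tau/\tau$, gives
$$\dot V_m(i,j)=\sum_k\mu_m(k\mid i,j)\Big[\dot D_m(i,k)+\dot V_{m+1}(k,j)+\frac{\dot\tau}\tau T_m\log\big(N\mu_m(k\mid i,j)\big)\Big].$$
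It follows that $\dot V_1(a,j)=\mathbb ER_1$, where
$$R_m=\sum_{l=m}^H\Big[\dot D_l(i_l,i_{l+1})+\frac{\dot\tau}\tau Z_l\Big].$$

*Late legs contribute little.* Call a route *typical* if $|Z_l|\le HT_l$ for all $l$. We always have $Z_l\le T_l\log N\le HT_l$. A violation at step $l$ thus requires a stop of conditional probability below $e^{-H}/N$, so it has probability at most $e^{-H}$. We claim that a typical route satisfies
$$|R_m|\le18H^2\,T_m/\tau\qquad(1\le m\le H).\tag{8}$$
The $Z_l$ contribute at most $2HT_m/\tau$. For $m=1$, the remaining terms contribute at most $H2^H=2HT_1/\tau$ by Lemma 4. For $m\ge2$,
$$\begin{aligned}
\sum_{l\ge m}(D_l-D_{l-1})(i_l,i_{l+1})
&\le\sum_{l\ge m}D_l(i_l,i_{l+1})-D_{m-1}(i_m,j)\\
&\le\sum_{l\ge m-1}D_l(i_l,i_{l+1})-D_{m-1}(i_{m-1},j)\\
&=(V_{m-1}-D_{m-1})(i_{m-1},j)-\sum_{l\ge m-1}Z_l\\
&\le4HT_{m-1}=8HT_m.
\end{aligned}$$
The first line uses $D_{l-1}\ge D_{m-1}$ and the triangle inequality. The second uses the triangle inequality again, the third is (7), and the fourth uses Lemma 2 and typicality. By Lemma 4, the $\dot D_l$ contribute at most $16H^2T_m/\tau$. This proves (8).

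*Adjacent targets share their early legs.* By (4) and $X_{m+1}\ge0$,
$$\mu_m(\cdot\mid i,j')\ge\exp(-X_m(i)/T_m)\,\mu_m(\cdot\mid i,j).$$
We use this to couple a route to $j$ with a route to $j'$, marking the latter by primes. Suppose that they have not split before step $m<H$ and are at $i$. The first route draws its next stop as usual. With probability $\exp(-X_m(i)/T_m)$, independently, the second takes the same stop. Otherwise they *split*: the second draws from the normalized remainder of $\mu_m(\cdot\mid i,j')$, and they continue independently. Each route has its correct law.

Let $S$ be the step at which they split, with $S=H$ if they have not split earlier. By (5), $\mathbb EX_m(i_m)\le X$ for every $m$. Hence $\mathbb P(S=m)\le X/T_m$ for $m<H$, and
$$\mathbb ET_S\le HX+\tau.\tag{9}$$
For $l<S$, the terms $\dot D_l$ of the two routes agree, and (4) gives $Z'_l-Z_l=X_{l+1}(i_{l+1})-X_l(i_l)$. Therefore
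$$R'_1-R_1=\frac{\dot\tau}\tau\big(X_S(i_S)-X\big)+R'_S-R_S.$$
Since $|X_S(i_S)-X|\le\sum_mX_m(i_m)$, the first term has expected absolute value at most $HX/\tau$. By (8) and (9), the event that both routes are typical contributes at most $36H^2(HX/\tau+1)$ to $\mathbb E|R'_S-R_S|$.

*Atypical routes.* Let $\mathcal B$ be the complementary event, so that $\mathbb P(\mathcal B)\le2He^{-H}$. Since $x\log(1/x)\le He^{-H}$ for $0<x\le e^{-H}$,
$$\mathbb E\big[|Z_l|\,\mathbf 1\{|Z_l|>HT_l\}\big]\le He^{-H}T_l.$$
Thus $\mathbb E[|Z_l|\mathbf 1_{\mathcal B}]\le3H^2e^{-H}T_l$. Using $\sum_lT_l\le2^H\tau$ and Lemma 4, we obtain
$$\mathbb E[|R_S|\mathbf 1_{\mathcal B}]\le(2H^2+3H^2)\,2^He^{-H}\le5H^2.$$
The same bound holds for $R'_S$. The left side of (6) is therefore at most
$$HX/\tau+36H^2(HX/\tau+1)+10H^2,$$
which proves (6). ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2, for every connected graph $G$ and every $\varepsilon\in(0,1/4]$, the rule $\Phi$ constructed above has the following properties, with an absolute constant $C$.

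(a) It is $\varepsilon$-exact.

(b) It is $M$-robust with $M\le C\beta^{-1}\log^3\!\big(N/(\varepsilon\omega)\big)$.

(c) For every dataset $q$, $\ \|p(\Phi(q))-q\|\le C\big(\inf_s\|p(s)-q\|+\varepsilon\big)$.

If $g'$ is log-concave, as in the Bradley-Terry and Thurstone models, then $M=O(\log^3(N/\varepsilon))$.

*Proof.* Part (a) is Lemma 1(b). Part (c) follows from Lemmas 1(c) and 3, since clipping moves a dataset by at most $\varepsilon$.

For (b), clipping does not increase distances, so let $q,q'$ be clipped. Suppose first that $\tau$ vanishes somewhere on the segment joining them. Then $\tau(q)+\tau(q')\le\|q-q'\|$, and Lemma 3 gives
$$\|p(\Phi(q))-p(\Phi(q'))\|\le(C_0+1)\|q-q'\|.$$

Suppose instead that $\tau>0$ on the segment. At a point of differentiability, orient each edge so that $q_e\le1/2$. Lemmas 3 and 5 bound the absolute derivative of its fitted probability by
$$50H^3\big(g'(\nabla_e\hat s)\,x_e/\tau+1\big)\le50H^3(2C_0/\beta+1).$$
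Integrating along the segment proves (b).

Finally, if $g'$ is log-concave, then $u\mapsto g'(\psi(u))$ is concave, because its derivative is $(\log g')'\circ\psi$ almost everywhere. It is nonnegative and equals 1 at $u=1/2$, so it is at least $2u$ on $(0,1/2]$. Hence $\beta\ge1/2$ and $\omega\ge\varepsilon$. ∎

Proposition 1 now gives a guarantee for unseen pairs. At any model dataset with entries in $(\varepsilon,1-\varepsilon)$, this one rule has, for every pair, at most $M$ times the sensitivity of any $\varepsilon$-exact rule.

**Can the logarithm be removed?** It cannot, even when no preference is strong. The same argument shows why Theorem 1 needs free scores.

**Theorem 2.** Let $g$ satisfy Assumptions 1 and 2.

(a) For infinitely many $N$, there is a connected 4-regular graph on which every $\varepsilon$-exact, $M$-robust rule has $M\ge c\log N$, with an absolute constant $c>0$.

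(b) Suppose that both true and fitted scores must be linear in given $d$-dimensional features, where $d$ is a power of two. There are features and $2d$ disjoint observed pairs for which every $\varepsilon$-exact, $M$-robust rule has $M\ge\sqrt{d/2}$.

Appendix A.1 contains the proof.

### 2.3 Analysis for the Bradley-Terry Model

The Bradley-Terry model (Bradley and Terry, 1952) has link $\sigma(x)=1/(1+e^{-x})$, up to the scale of the scores. Its usual fit is maximum likelihood, which maximizes $\sum_eq_e\log\sigma(\nabla_es)$ over $s$, with the sum taken over all arcs.

**How robust is maximum likelihood?** It can fail even on the complete graph, where every intrinsic sensitivity is at most 1.

**Proposition 2.** Let $N\ge12$ be even and let $G$ be complete. There are two datasets with entries in $[N^{-6},1-N^{-6}]$, at distance at most $N^{-2}$, whose maximum likelihood fits differ by more than $1/20$ on some pair. One of them follows a Bradley-Terry model exactly.

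The proof is in Appendix A.2. Maximum likelihood preserves the total probability of upsets across every cut of the graph. Under strong preferences, it can place a constant share of the changes from $N^2/4$ pairs on a single pair. Its robustness constant on this range of data is thus at least $N^2/20$. Theorem 1 with $\varepsilon=N^{-6}$ is exact on the same range and has $M=O(\log^3N)$.

### 2.4 Extension to Plackett-Luce Rankings

In the Plackett-Luce model, a tuple of options is ranked by decreasing $s_i+\gamma_i$, where the $\gamma_i$ are independent standard Gumbel variables (Yellott, 1977). Its pairwise marginals are Bradley-Terry probabilities.

Suppose that we observe a distribution over rankings for each of several tuples of at most $K$ options. Let $G$ join the options that share a tuple, and assume that $G$ is connected. We measure changes by the largest total variation distance over the observed tuples.

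**Theorem 3.** There is a Plackett-Luce fitting rule with the following properties, where $M=O(\log^3(N/\varepsilon))$.

(a) It recovers every Plackett-Luce model whose pairwise probabilities on $G$ lie in $[\varepsilon,1-\varepsilon]$.

(b) Its fitted distributions on the observed tuples are $\binom K2M$-Lipschitz in the data.

(c) Its sensitivity for any pair $i,j$ is at most $M\,I_{ij}(\hat s)$, where $\hat s$ is the fit.

Conversely, consider a model $s$ whose pairwise probabilities on $G$ lie in $(\varepsilon,1-\varepsilon)$. At its data, every rule satisfying (a) has sensitivity at least $I_{ij}(s)/\binom K2$.

*Proof.* For each edge, average its marginal preference probability over the tuples that contain it. This map is 1-Lipschitz and sends Plackett-Luce data to the corresponding Bradley-Terry data. Applying Theorem 1 and Proposition 1(b) to the result gives (a) and (c).

Use the same Gumbel variables for two score vectors $s$ and $t$. A pair is ordered differently with probability $|p_{ij}(s)-p_{ij}(t)|$. By a union bound, the two ranking distributions on an observed tuple differ by at most $\binom K2\|p(s)-p(t)\|$. This proves (b). Applied to the perturbation in the proof of Proposition 1(a), it also proves the converse. ∎

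## 3 Implications

### 3.1 Strong preferences cost only a polylogarithmic factor on observed pairs

Xu and Kankanhalli describe a trade-off between representing dominant preferences and remaining robust. On observed pairs, Theorem 1 makes this trade-off very mild. Reproducing Bradley-Terry probabilities down to $\varepsilon$ costs $O(\log^3(N/\varepsilon))$, although log-odds have derivatives of order $1/\varepsilon$.

The guarantee does not require the model to be correct. Suppose that each observed probability averages the answers of $n\ge4$ annotators, and take $\varepsilon=1/n$. Replacing one annotator on all pairs at once changes each fitted probability on $G$ by $O(\log^3(Nn)/n)$. If the annotators are drawn independently from any population, Hoeffding's inequality gives a sampling guarantee. With probability at least $1-\delta$, the fitted probabilities on $G$ are within $M\sqrt{\log(2|E|/\delta)/(2n)}$ of those fitted to the population.

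### 3.2 The robustness of unseen preferences depends on which pairs are covered

For unseen pairs the trade-off is real, and $I_{ij}$ measures it up to the factor $M$. At Bradley-Terry data,
$$I_{ij}=p_{ij}(1-p_{ij})\min_{\text{paths from }i\text{ to }j}\ \sum_e\frac1{p_e(1-p_e)}.$$
One short chain of close comparisons therefore makes a prediction robust, even when other chains contain strong preferences. If $I_{ij}$ is large, no exact fitting rule helps, and new pairs must be observed. By Theorem 3, ranking $K$-tuples can improve on this lower bound for the pairs they cover by at most a factor $\binom K2$.

## 4 Related Works

The closest work is Xu and Kankanhalli (2025), which differentiates the identities that relate preference probabilities within a model. We allow arbitrary graphs and data outside the model, and we optimize over the fitting rule. Fageot et al. (2023) prove Lipschitz resilience of generalized Bradley-Terry scores under a Gaussian prior. The prior gives up exactness, and their constant diverges as the regularization vanishes.

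Statistical error bounds on general graphs assume that the model is correct and involve effective resistance or algebraic connectivity (Hendrickx et al., 2019; Chen, 2023; Yang and Ma, 2026). Chierichetti et al. (2026) handle arbitrarily strong preferences by choosing queries to a correct model. We know of no earlier exact rule whose robustness constant is polylogarithmic in $N/\varepsilon$ on all graphs.

Our construction draws on graph algorithms. The linearization of our problem at a fixed model is $\ell_1$ oblivious routing, for which tree embeddings give a logarithmic bound (Fakcharoenphol et al., 2004; see also Zuzic et al., 2022). Theorem 1 must also handle lengths that depend on the data, and the essentially one-sided constraints created by strong preferences. Random intermediate stops appear in the Lipschitz shortest-path algorithm of Kumabe and Yoshida (2023). The use of exponential noise to keep neighbors together comes from Miller et al. (2013). Our lower bounds combine Lindenstrauss's linearization theorem with classical trace arguments, and the Hadamard example goes back to Sobczyk (1941).

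## 5 Conclusion

The sensitivity of a fitted preference model has an intrinsic part, fixed by the observed pairs, and a part added by the fitting rule. For Bradley-Terry and Thurstone models with free scores, an $\varepsilon$-exact rule can hold the added factor to $O(\log^3(N/\varepsilon))$ on every connected graph. Some graphs force a factor $\Omega(\log N)$, and Bradley-Terry maximum likelihood can incur a factor of order $N^2$.

**Limitations.** We do not determine the correct power of the logarithm, or whether the dependence on $\varepsilon$ can be removed. The constants in the construction are large, and we have not tested it experimentally. The maximum norm treats all observed pairs as equally reliable. Finally, Theorem 2(b) shows that the guarantee cannot extend to reward models that are linear in arbitrary features.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We use two published results.

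- If a finite-dimensional normed space has an $M$-Lipschitz retraction onto a subspace, then it has a linear projection onto that subspace of norm at most $M$ (Lindenstrauss, 1964; Benyamini and Lindenstrauss, 2000, Chapter 7).
- For infinitely many $N$, there is a connected 4-regular graph on $N$ vertices with girth $\Omega(\log N)$ (Erdős and Sachs, 1963).

Fix one orientation of each observed pair. Let $Y\subseteq\mathbb R^E$ be the subspace of attainable score differences, and let $o=(1/2,\dots,1/2)$. Given an $\varepsilon$-exact, $M$-robust rule, define
$$\Psi_t(y)=\frac{p(\Phi(o+ty))-o}t.$$
These maps are $M$-Lipschitz and fix 0, and their domains exhaust $\mathbb R^E$ as $t\downarrow0$. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to an $M$-Lipschitz map $\Psi$.

For fixed $y$, we have $p(\Phi(o+ty))=g(z_t)$ coordinatewise, with $z_t\in Y$ and $\|z_t\|=O(t)$. Since $g'(0)=1$, the difference $\Psi_t(y)-z_t/t$ tends to zero. Hence $\Psi(y)\in Y$.

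If $y\in Y$, then $\|o+ty-g(ty)\|/t\to0$, and $g(ty)$ is fitted exactly for small $t$. Hence $\Psi(y)=y$. So $\Psi$ is a retraction onto $Y$, and there is a linear projection $P$ onto $Y$ with
$$\sum_{e'}|P_{ee'}|\le M\quad\text{for every }e.$$

(a) Take a connected 4-regular graph of girth $r=\Omega(\log N)$. It has $2N$ edges and $\operatorname{tr}P=N-1$, so some edge $e=(i\to j)$ has $P_{ee}\le1/2$. Let $s$ be the hop distance from $i$ in $G-e$, truncated at $r-1$. Then $\nabla_es=r-1$, and $|\nabla_{e'}s|\le1$ for $e'\ne e$. Row $e$ of the identity $P\nabla s=\nabla s$ gives
$$(1-P_{ee})(r-1)\le\sum_{e'\ne e}|P_{ee'}|\le M.$$
Thus $M\ge(r-1)/2$.

(b) Let $W$ be the Sylvester-Hadamard matrix of order $2d$, divided by $\sqrt{2d}$. It is symmetric and orthogonal with trace zero, so its fixed space $Y$ has dimension $d$. Take a matrix whose columns form a basis of $Y$, and use its rows as the feature differences of the $2d$ pairs. Since $WP=P$,
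$$d=\operatorname{tr}(WP)\le\frac1{\sqrt{2d}}\sum_{e,e'}|P_{ee'}|\le\sqrt{2d}\,M.$$
Thus $M\ge\sqrt{d/2}$. ∎

### A.2 Proof of Proposition 2

Write $N=2n$ and $\delta=N^{-2}$. In decreasing order of score, take a group $\mathcal A$ of $n-1$ tied options, an option $b$, an option $c$, and a group $\mathcal Z$ of $n-1$ tied options. Let each of the three consecutive gaps equal $B$, where $\sigma(-B)=\delta$. Call this model $s$, and call a win by the lower-scored option an *upset*. Every upset has probability in $[\delta^3,\delta]$. The maximum likelihood fit of $p(s)$ is $s$, which predicts $p_{cb}=\delta$.

Obtain $q$ from $p(s)$ by setting the upset probability to $\delta$ on all $n^2$ pairs between $\mathcal A\cup\{b\}$ and $\{c\}\cup\mathcal Z$. Then $\|q-p(s)\|\le\delta$.

All entries of $q$ lie in $(0,1)$, so its fit $\hat s$ exists and is unique up to a constant. By symmetry, $\hat s$ is constant on $\mathcal A$ and on $\mathcal Z$, and we may write
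$$x=e^{\hat s_b-\hat s_{\mathcal A}}=e^{\hat s_{\mathcal Z}-\hat s_c},\qquad y=e^{\hat s_c-\hat s_b}.$$

Summing the likelihood equations over a set of options shows that fitted and observed probabilities have equal totals across its cut. For the set $\mathcal A$, keeping only the fitted terms that involve $b$ gives
$$\frac x{1+x}\le(n+1)\delta\le\frac1{2n},$$
so $x\le1/n$. For the set $\mathcal A\cup\{b\}$, bounding each fitted probability by its odds gives
$$\frac14=n^2\delta\le y\big(1+(n-1)x\big)^2\le4y.$$
Hence $y\ge1/16$ and $p_{cb}(\hat s)\ge1/17$. The prediction has changed by at least $1/17-1/144>1/20$. ∎
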